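# Trading Latency for Throughput: Near-optimal Service Placement and Request Scheduling in Edge Clouds under Hard Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Placing data-intensive services on edge clouds and scheduling their requests is hard to approximate, even when storage is the only scarce resource. We show that a bounded relaxation of the latency requirement largely removes this hardness. Suppose that a request may be served within distance $D$ in an arbitrary metric, that placement costs depend only on the service, and that per-request computation demands and placement costs each vary by a bounded factor. We give a randomized polynomial-time algorithm that satisfies all storage, computation, communication, and budget constraints exactly, and serves in expectation a $1-\epsilon-2\sqrt\gamma$ fraction of the optimum within distance $O(\epsilon^{-1}\log\epsilon^{-1})D$. Here $\gamma$ is the largest share of an oversubscribed access link that one service can demand, and $\gamma=0$ if no link is oversubscribed. Service sizes, demands, storage and computation capacities, and the network are arbitrary. For clouds in the Euclidean plane, distance $(1+\epsilon)D$ suffices. In general metrics, distance $\Omega(1/\epsilon)D$ is necessary unless NP = RP, so the tradeoff is tight up to a logarithmic factor. We also show that no latency relaxation gives near-optimal throughput if $\gamma$ is unrestricted or if costs depend on the location.**

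***Index Terms*—Mobile edge computing, service placement, approximation scheme, resource augmentation, complexity analysis.**

## I. Introduction

An edge cloud can process a request of a data-intensive application only if it stores the application's code and data. One stored replica supports many requests, whereas each request consumes its own computation and bandwidth. He et al. [2] formulated the resulting joint problem of *service placement* and *request scheduling*. Farhadi et al. [1] added a budget on placement cost and separated the time scales of the two decisions. They proved that either the storage constraint or the budget makes the problem NP-hard. They also analyzed a greedy algorithm in the cases where each cloud stores at most one service or computation is abundant.

The known guarantees for related models either lose a constant fraction of the optimum [4], [5] or allow capacities to be exceeded [3]. Yet the algorithm of [1] attains 90% of the optimum in simulations. This raises the question of what prevents provably near-optimal placement.

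The hardness proof for storage in [1] offers a clue. It encodes a graph in the relation that specifies which clouds may serve which requests. In a network, this relation comes from latency; the simulations of [1] use a limit of two hops. A disk cannot hold more than its capacity, but a latency target can often be relaxed. We therefore ask how much throughput can be recovered by relaxing latency alone.

Two lines of work address parts of this question. The first ignores distances. For data placement on parallel disks, approximation schemes are known for unit sizes on structured disk systems [6], for bounded integer sizes on identical disks [7], and for other subclasses [8]. The second approximates distances. Metric data placement has constant-factor approximations [10], [11], but the results we know for arbitrary sizes or load capacities exceed some capacity [9], [10]. Capacitated $k$-center with outliers [12] and capacitated covering with enlarged balls [13] keep capacities exact, but have no services competing for storage.

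In this work, we combine arbitrary sizes, arbitrary metrics, and exact capacities. The idea is that a replica is either unlikely to meet a competitor, or lies in a region that can be cut off cheaply, or is surrounded by much more traffic than it carries. In the last case, nearby clouds and nearby services can stand in for one another, and a law of large numbers applies.

The closest technical precedent is the decomposition of Chakrabarty, Krishnaswamy, and Kumar [14] for heterogeneous capacitated $k$-center, which separates isolated neighborhoods from sets with enough fractional mass to round. Their algorithms exceed capacities. Local configuration constraints appear in [15]. We also use region growing [16], linear grouping [17], [18], disjunctive programming [19], and grid shifting [20].

### A. Summary of Contributions

Call a solution's *stretch* the factor by which it relaxes the latency bound. Let $\Lambda$ bound the spread of per-request computation demands and of placement costs. Items 1)–3) assume that costs depend only on the service, and their guarantees hold in expectation.

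1) In any metric, stretch $O(\epsilon^{-1}\log(\epsilon^{-1}\log 2\Lambda))$ suffices to serve a $1-\epsilon-2\sqrt\gamma$ fraction of the optimum with no capacity or budget violation. The running time is polynomial for fixed $\epsilon$ and $\Lambda$ (Theorem 4).

2) In the Euclidean plane, the same holds with stretch $1+\epsilon$ (Theorem 5).

3) If every cloud may serve every request, no stretch is needed. This gives a randomized polynomial-time approximation scheme (PTAS) for data placement on parallel disks with arbitrary item sizes, storage capacities, and load capacities (Corollary 1).

4) Unless NP = RP, a polynomial-time algorithm with stretch $s$ must lose an $\Omega(1/s)$ fraction of the optimum, even if only storage is scarce (Theorem 1). With unrestricted $\gamma$ or location-dependent costs, it must lose a constant fraction at every stretch (Theorems 2 and 3).

## II. Problem Formulation

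### A. System Model

We use the single-frame model of [1]. There is a set $N$ of edge clouds and a set $L$ of services. Latency is a distance $d$ on $N$ that is symmetric and satisfies the triangle inequality. Distinct clouds may be at distance zero. Table I lists the input.

**Table I: Table of notations**

| Notation | Meaning |
|---|---|
| $R_m,\ W_m,\ K_m$ | storage, computation, and access-link capacity of cloud $m$ |
| $r_l$ | size of a replica of service $l$ |
| $\omega_l>0,\ \kappa_l$ | computation and bandwidth per request for $l$ |
| $\lambda_{ln}$ | rate of requests for $l$ submitted at cloud $n$ |
| $c_{lm},\ B$ | cost of placing $l$ at $m$, and the budget |
| $D>0$ | latency bound |

### B. Underlying Optimization Problem

Let $x_{lm}\in\{0,1\}$ indicate a replica of $l$ at $m$. Let $f_{lnm}\ge0$ be the rate of requests for $l$ submitted at $n$ and served at $m$. The problem with stretch $s\ge1$ is

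$$
\begin{aligned}
\max\ &\textstyle\sum_{l,n,m}f_{lnm} &&\text{(1a)}\\
\text{s.t. }&\textstyle\sum_m f_{lnm}\le\lambda_{ln}\quad\forall l,n, &&\text{(1b)}\\
&\textstyle\sum_l r_lx_{lm}\le R_m\quad\forall m, &&\text{(1c)}\\
&\textstyle\sum_{l,m}\kappa_lf_{lnm}\le K_n\quad\forall n, &&\text{(1d)}\\
&\textstyle\sum_{l,n}\omega_lf_{lnm}\le W_m\quad\forall m, &&\text{(1e)}\\
&f_{lnm}=0\text{ unless }x_{lm}=1\text{ and }d(n,m)\le sD, &&\text{(1f)}\\
&\textstyle\sum_{l,m}c_{lm}x_{lm}\le B. &&\text{(1g)}
\end{aligned}
$$

We write OPT for the optimal value with $s=1$. This is problem (1) of [1] when eligibility is determined by distance.

Link $n$ is *oversubscribed* if $\sum_l\kappa_l\lambda_{ln}>K_n$. Define

$$\gamma=\max\{\kappa_l\lambda_{ln}/K_n:\ l\in L,\ n\text{ oversubscribed}\},$$

with $\gamma=0$ if there is no such link. Costs are *location-independent* if $c_{lm}=c_l>0$. In that case, let

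$$\Lambda=\max\left\{\frac{\max_l\omega_l}{\min_l\omega_l},\ \frac{\max_lc_l}{\min_lc_l}\right\}.$$

*Discussion:* Location-independent costs model fetching every replica from the remote cloud. They include the case of no budget, by taking $c_l=1$ and $B=|L||N|$. They exclude the case, central to [1], in which replicas already in place are free. Theorem 3 shows that this case is hard at every stretch. A small $\gamma$ means that links become congested through many services rather than one.

## III. Complexity Analysis

### A. Having Storage Constraint Only

**Theorem 1.** *There is a constant $c_0>0$ such that, for every integer $s\ge1$, it is NP-hard to distinguish the following cases:*

- *all requests can be served with stretch 1;*
- *at most a $1-c_0/s$ fraction can be served with stretch $s$.*

*This holds with $\Lambda=1$, $\gamma=0$, and nonbinding computation and budget constraints.*

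*Proof.* An instance of 3-dimensional matching has disjoint sets $X_1,X_2,X_3$ of size $p$ and triples $\mathcal T\subseteq X_1\times X_2\times X_3$. By [21], there are constants $b$ and $\eta>0$ such that, when each element lies in between 1 and $b$ triples, it is NP-hard to distinguish a perfect matching from a maximum matching of size at most $(1-\eta)p$.

*Construction:* Let
$$(\sigma_1,\sigma_2,\sigma_3)=(10001,10010,9989),\qquad(\sigma_1',\sigma_2',\sigma_3')=(10100,11000,8900).$$
The only multisets of these numbers with sum 30000 are the two displayed triples. Any two of the numbers sum to more than the largest one.

Join each element $v$ to each triple containing it by a path with $s$ interior sites. Use the hop metric and $D=1$. Each triple has a cloud with storage 30000. For $v\in X_i$:

- At $v$, there is a cloud with no storage, one service of size $\sigma_i$, and $\deg(v)-1$ services of size $\sigma_i'$.
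- At each interior site on a path of $v$, there are two clouds with storage $\sigma_i$ and $\sigma_i'$, and two services with these sizes.

We say that $v$ *owns* these services and interior clouds. Each service has one unit of demand, at its own site. The total size of the services equals the total storage. The total demand is $3|\mathcal T|(2s+1)\le9bps$.

*Claim:* A perfect matching gives a stretch-1 solution serving all requests. A stretch-$s$ solution that leaves $U$ services entirely unserved gives a matching of size at least $p-33000(b+1)U$.

*Proof of the claim:* Given a perfect matching, shift the services of size $\sigma_i$ one hop along each path that ends at a matched triple, taking one service from the element. Along the other paths, shift those of size $\sigma_i'$. Every service is then stored within one hop of its demand.

Conversely, keep one useful replica of each served service and delete all other replicas. The free storage is at most $11000U$, so at most $11000U$ clouds are not full. Call an element *good* if its interior clouds and the clouds of its triples are full. At most $33000U$ elements are not good.

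A service owned by $v\in X_i$ is more than $s$ hops from every triple not containing $v$. It is also more than $s$ hops from every interior cloud of another element of $X_i$. Hence a full interior cloud holds one service of the same size and owner. A full triple cloud holds one service from each of its elements, either all unprimed or all primed.

For a good $v$, the interior clouds leave at most one unprimed and at most $\deg(v)-1$ primed services for its $\deg(v)$ triples. So exactly one of these triples is unprimed. The unprimed triples whose elements are all good therefore form a matching of the claimed size.

In the negative case, $U\ge\eta p/(33000(b+1))$, which is an $\Omega(1/s)$ fraction of the demand. □

*Remark:* Hardness that survives any constant enlargement of radii was shown for capacitated covering in [13].

### B. Having Unrestricted Access Links

**Theorem 2.** *With $\gamma\le1$ and $\Lambda=1$, it is NP-hard at every stretch to serve $(1-1/e+\epsilon)\mathrm{OPT}$ requests, for any fixed $\epsilon>0$.*

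*Proof.* It is NP-hard to approximate within $1-1/e+\epsilon$ the maximum number of elements covered by $k$ sets from a given family [22]. Create a cloud with $K_n=1$ and $R_n=0$ for each element $n$, and one cloud with storage $k$. Each set $l$ becomes a service with $r_l=\kappa_l=\omega_l=c_l=1$ and with $\lambda_{ln}=1$ for $n\in l$. Put all clouds within distance $D$, and make (1e) and (1g) nonbinding. The best throughput of a placement is the number of elements it covers. □

### C. Having Location-dependent Costs

**Theorem 3.** *There is a constant $c_1>0$ such that, with $c_{lm}\in\{0,1\}$, $\omega_l=1$, and $\gamma=0$, it is NP-hard at every stretch to serve $(1-c_1)\mathrm{OPT}$ requests.*

*Proof.* For some $\eta>0$, given a cubic graph on $p$ vertices and an integer $k$, it is NP-hard to distinguish a minimum vertex cover of size at most $k$ from one of size at least $k+\eta p$ [23].

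*Construction:* Each vertex is a cloud with storage 3, and all clouds are within distance $D$. Each edge is a service of size 1 and demand 1. It costs 0 at its endpoints and 1 elsewhere. Add $p-k$ large services of size 3, demand 2, and cost 1. Let $B=p-k$, and make (1d) and (1e) nonbinding.

A cover of size $k$ lets us serve everything, by storing the large services outside it. In the negative case, suppose that $j$ large services are not placed. At most $k+j$ clouds hold no large service, and these vertices leave at least $\eta p-j$ edges uncovered. The remaining budget pays for at most $j$ of those edges. The lost demand is at least $2j+(\eta p-2j)=\eta p$, out of at most $3.5p$. □

### D. Summary of All Cases

Near-optimal throughput in general metrics requires stretch $\Omega(1/\epsilon)$, a restriction on access links, and a restriction on costs. These conclusions extend to randomized algorithms unless NP = RP. We next give an algorithm under restrictions of these kinds.

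## IV. Algorithms

Assume that costs are location-independent and that $\gamma<1/4$; otherwise the throughput guarantee is vacuous. Let $\delta$ be a sufficiently small constant multiple of $\epsilon$, with $1/\delta$ an integer. The notation $O(\delta)$ hides absolute constants. Set

$$\tau=\lceil2+\log_{1+\delta}\Lambda\rceil^2,\qquad H=\frac{16\tau q^2}{\delta^{17}},\qquad h=\frac{qH^2}{\delta},\qquad\theta=1-7\delta.$$

Here $q=1$, but we keep $q$ in the proofs for use in Section V. Let $J$ be the least integer with $(1+\delta)^J>1+H/\delta$, and let $\rho=(8+2J)D$.

### A. Linear Programming Relaxation

Let $v_0\le\mathrm{OPT}$ be the largest throughput of a solution with one replica. We may assume $v_0>0$. A *type* $e=(l_e,m_e,z_e)$ represents a replica of $l_e$ at $m_e$ serving rate $z_e$. The rate ranges over $v_0(1+\delta)^{-i}$, $i\ge0$, down to the first value that is at most $\delta v_0/(|L||N|)$.

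Write $r_e,\omega_e,\kappa_e,c_e$ for the parameters of $l_e$. Let $E$ be the set of types with $r_e\le R_{m_e}$ and $\omega_ez_e\le W_{m_e}$. Distances between types are distances between their clouds.

The polytope $Q_0$ has variables $y_e\in[0,1]$ and flows $\phi_{en}\ge0$ for $d(n,m_e)\le D$, subject to

$$
\begin{aligned}
&\textstyle\sum_n\phi_{en}=z_ey_e,\qquad\phi_{en}\le\lambda_{l_en}y_e,\qquad\sum_{e:l_e=l}\phi_{en}\le\lambda_{ln}, &&\text{(2a)}\\
&\textstyle\sum_{e:m_e=m}r_ey_e\le R_m,\qquad\sum_{e:m_e=m}\omega_ez_ey_e\le W_m, &&\text{(2b)}\\
&\textstyle\sum_e\kappa_e\phi_{en}\le K_n,\qquad\sum_ec_ey_e\le B. &&\text{(2c)}
\end{aligned}
$$

We denote a point by $y$, with its flows understood. For $A\subseteq E$, its *volume* and *grain* are

$$\mathrm{vol}_y(A)=\sum_{e\in A}z_ey_e,\qquad g_y(A)=\max\{z_e:e\in A,\ 0<y_e<1\},$$

where the maximum of the empty set is 0.

Order the types by nonincreasing $z_e$. For $S\subseteq A$ with $|S|\le h$, let $F_{A,S}$ consist of the points with $y_e=1$ on $S$ and with $y_e=0$ on

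- all of $A\setminus S$, if $|S|<h$;
- the types of $A\setminus S$ preceding the last type of $S$, if $|S|=h$.

Every point of $F_{A,S}$ has $g_y(A)\le\mathrm{vol}_y(A)/h$. Every point with integral $y$ lies in some $F_{A,S}$.

Let $\mathcal A$ contain three sets for each cloud $m$ and service $l$: the types at $m$, the types within distance $\rho$ of $m$, and the types of $l$ within distance $\rho$ of $m$. Define

$$Q_{i+1}=\bigcap_{A\in\mathcal A}\mathrm{conv}\bigcup_S\,(Q_i\cap F_{A,S}),\qquad i=0,1.$$

Thus $Q_2\subseteq Q_1\subseteq Q_0$. Let $\nu$ be the input length.

**Lemma 1.** *The following can be computed in time $\nu^{O(h)}$.*

1) *A point $y^*\in Q_2$ with $V:=\mathrm{vol}_{y^*}(E)\ge(1-2\delta)\mathrm{OPT}$ and $g_{y^*}(E)\le V/h$.*

2) *For $y\in Q_i$, $i\in\{1,2\}$, and $A\in\mathcal A$, the distribution of a random point $Y\in Q_{i-1}$ with mean $y$ and $g_Y(A)\le\mathrm{vol}_Y(A)/h$. We say that $Y$* resolves *$A$.*

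*Proof.* Take an optimal solution, delete replicas below the smallest rate, and round the other rates down. Each step loses at most $\delta\,\mathrm{OPT}$. The result is a point of $Q_0$ with integral $y$. It therefore lies in $Q_2$ and in some $F_{E,S}$.

The convex hull of a union of polytopes has an extended formulation of size polynomial in their total description [19]. So $Q_1$ and $Q_2$ have formulations of size $\nu^{O(h)}$. For 1), maximize the volume over $Q_2\cap F_{E,S}$ for each $S$. For 2), read the convex combination from the extended formulation. □

### B. Rounding by Exchanging Clouds and Services

We start with a sampling bound. For a vector $f\ge0$ on types, write $\mathrm{vol}(f)=\sum_ez_ef_e$.

**Lemma 2.** *Suppose $z_e\le2\delta^4\mathrm{vol}(f)$ whenever $f_e>0$, and let $a(f)=\sum_ea_ef_e$ with $a\ge0$. Draw independent Poisson numbers of copies of the types, with means at most $(1-2\delta)f_e$. We can discard copies of expected volume at most $2\delta\,\mathrm{vol}(f)$ so that the sum of $a_e$ over the remaining copies is at most $a(f)$.*

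*Proof.* Assume $a(f)>0$. First discard the types with $a_e/z_e>a(f)/(\delta\,\mathrm{vol}(f))$. They account for at most $\delta\,\mathrm{vol}(f)$ of the volume of $f$. The others have $a_e\le2\delta^3a(f)$. If their copies total more than $a(f)$, discard all of them.

Given one copy, the other copies are distributed as the whole Poisson sample. Their total has mean at most $(1-2\delta)a(f)$ and variance at most $2\delta^3a(f)^2$. By Chebyshev's inequality, it exceeds $(1-2\delta^3)a(f)$ with probability at most $\delta$. □

The main rounding step treats clouds and request streams symmetrically. Let $w\in Q_0$, let $A$ be a set of types with $w_e>0$, and let $A^\circ=\{e\in A:w_e<1\}$.

**Definition 1.** *A* layout *of $(w,A)$ has a* server side *and a* demand side. *Each side specifies the following.*

1) *A partition of $A$ into* agents. *A server agent consists of all types of $A$ at one cloud. The types of a demand agent belong to one service.*

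2) *For each agent $a$, a random* outcome *$Y^a$. It assigns values in $[0,1]$ and flows to the types of $a$, satisfies (2a)–(2b), and has mean $w|_a$.*

3) *A partition of $A^\circ$ into* pools, *such that each agent meets at most $q$ pools.*

*Some demand agents may be designated* rare. *A rare agent is a single type $e$, whose outcome is $w|_e/w_e$ with probability $w_e$ and zero otherwise. For each $(l,n)$, consider the demand agents of $l$ that have a type within distance $D$ of $n$. We require that:*

- *the rare ones have $\sum w_e\le\delta$;*
- *either there is at most one other, or all the others have constant outcomes.*

Let $u_a$ be the largest $z_e$ in $a\cap A^\circ$. For a pool $P$, let $u(P)$ be the largest $u_a$ among the agents on its side that meet $P$. The *error* of the layout is

$$\Gamma=\sum_Pu(P)+\sum_a\mathbb E\,g_{Y^a}(a),$$

where both sums range over both sides.

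**Lemma 3.** *Take a layout whose server pools have diameter at most $\Delta_1$ and whose demand pools have diameter at most $\Delta_2$. Independently for each $e\in A^\circ$, draw a Poisson number of* candidates *with mean $\theta w_e$. We can construct a random solution with the following properties.*

1) *It satisfies (1b)–(1e) and has latency at most $D+\Delta_1+\Delta_2$. It uses only clouds that have a type of $A$, and only requests submitted within distance $D$ of these clouds.*

2) *Its replicas are the types of $A\setminus A^\circ$ and at most one replica per candidate. The replica of a candidate $e$ costs at most $(1+\delta)c_e$ and serves at most $z_e$.*

3) *Its expected throughput is at least $\beta\,\mathrm{vol}_w(A)-\delta H\Gamma$, where $\beta=1-O(\delta)-2\sqrt\gamma$.*

*Proof.* Steps 1–4 are carried out separately on each side.

*Step 1: Bounding the outcomes.* Fix an agent $a$, and let $T=qu_a/\delta^5$. The *free part* of an outcome is its restriction to $A^\circ$.

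Call $a$ *heavy* if $\mathrm{vol}_w(a\cap A^\circ)\ge T$. Replace its outcome by the constant $w|_a$, with weight 1. Split the free part into equal *portions* of volume in $[T,2T)$. An agent disjoint from $A^\circ$ is treated as heavy, with no portions.

If $a$ is not heavy, give each outcome a weight equal to its probability, and let its free part be one portion. If this portion has volume $v>T/\delta$, multiply the whole outcome by $T/(\delta v)$ and divide its weight by the same factor. The scaled outcomes have total weight at most $\delta\,\mathrm{vol}_w(a\cap A^\circ)/T\le\delta$. Hence all weights are at most 1, and they sum to at most $1+\delta$.

In both cases, the weighted sum of the outcomes is $w|_a$, and each portion has volume at most $T/\delta$. A portion is *modified* if it was scaled or belongs to a heavy agent. A modified portion has volume at least $T$.

Agents now sample independently. A heavy agent takes its only outcome. Any other agent takes each outcome with probability equal to its weight divided by $1+\delta$, and takes nothing with the remaining probability.

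*Step 2: Forming parts.* Consider a portion of volume $v$. If it is unmodified, let $g$ be the grain of its outcome, and make each type with value 1 and $z_e>\delta^5v/q$ a *single*. If it is modified, let $g=0$ and create no singles.

Split the rest of the portion by pools into at most $q$ *bundles*. Every type in a bundle has $z_e\le\zeta:=g+\delta^5v/q$. Delete the bundles of volume below $\zeta/\delta^4$. This removes volume at most $qg/\delta^4+\delta v$ from the portion. In a remaining bundle, every $z_e$ is at most $\delta^4$ times the bundle's volume.

Singles and remaining bundles are called *parts*. A part $\pi$ inherits its flows and its weight $p(\pi)$ from its outcome. A portion has at most $k=2q/\delta^5$ parts. The *mass* of a part is its weight times its volume. The mass deleted in this step is at most

$$\delta\,\mathrm{vol}_w(A)+q\delta^{-4}\sum_a\mathbb E\,g_{Y^a}(a).\tag{3}$$

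*Step 3: Grouping.* The *class* of a part records its pool, whether it is a single or a bundle, and $\lfloor\log_{1+\delta}\cdot\rfloor$ of the following quantities:

- on the server side, its volume and its computation use per unit volume;
- on the demand side, its volume and the values $\omega_l$ and $c_l$ of its service.

Once the pool, kind, and volume index are fixed, there are at most $\tau$ classes.

Delete the classes of total weight below $M=2k/\delta^4$. Parts in pool $P$ have volume at most $Z=qu(P)/\delta^6$. Summing a geometric series over the volume indices, the mass deleted in $P$ is at most

$$2\tau M\cdot2Z/\delta=\delta H\,u(P).\tag{4}$$

Sort each remaining class. On the server side, use nonincreasing storage use. On the demand side, use nondecreasing service size $r_l$. Let $G\ge2k/\delta^3$ be $\delta$ times the weight of the class. Cut the sorted list into consecutive *groups* of weight in $[G,G+1)$, and delete the leftover. The first group and the leftover together hold at most a $3\delta$ fraction of the mass of the class.

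Call the parts of sampled outcomes *slots*, and let $t=\lceil(1-3\delta)G\rceil\le(1-2\delta)G$. The number of slots in a group has mean at least $(1-\delta)G$. Its variance is at most $2kG$, because heavy agents contribute constants and every other agent contributes at most $k$. By Chebyshev's inequality, a group has fewer than $t$ slots with probability at most $\delta$.

*Step 4: Assigning candidates.* Attribute each candidate of type $e$ to a part $\pi$ with probability $p(\pi)\pi_e/w_e$, where $\pi_e$ is the value of $e$ in $\pi$. These probabilities sum to at most 1. Reject a candidate if it is attributed to no part, to a deleted part, or to a first group.

Send the candidates attributed to group $j+1$ to $t$ slots of group $j$. Reject them if there are not enough slots, an event that is independent of the candidates.

Let $G'\le(1+\delta)G$ be the weight of group $j+1$, and let $\bar f$ be the weighted average of its parts. Its candidates form a Poisson sample with mean $\theta G'\bar f$, and $\theta G'/t\le1-3\delta$.

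- For singles, put one candidate in each slot, and reject all if there are more than $t$. Given one candidate, the number of others is Poisson with mean at most $(1-3\delta)t$. It reaches $t$ with probability at most $1/(9\delta^2t)\le\delta$.
- For bundles, send each candidate to a uniformly random one of the $t$ slots. Each slot receives a Poisson sample with mean at most $(1-3\delta)\bar f$. Also $z_e\le2\delta^4\mathrm{vol}(\bar f)$ on the support of $\bar f$. Apply Lemma 2 to storage and to computation on the server side, and to volume on the demand side.

By (3) and (4), the expected volume rejected on the two sides is at most $O(\delta)\mathrm{vol}_w(A)+\delta H\Gamma$. The classes and the sorting give two further guarantees.

- The candidates in a server slot use at most the slot's storage, and at most $(1+\delta)^2$ times its computation.
- The candidates in a demand slot have at most $1+\delta$ times its volume. If the slot's service is $l'$, each of these candidates $e$ satisfies $r_{l'}\le r_e$, $\omega_{l'}\le(1+\delta)\omega_e$, and $c_{l'}\le(1+\delta)c_e$.

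*Step 5: Creating replicas.* A candidate $e$ accepted on both sides becomes a replica of *its demand slot's service* at *its server slot's cloud*. It serves rate $z_e/(1+\delta)^3$, drawn proportionally from the flows of the demand slot.

Each $e\in A\setminus A^\circ$ is placed at $m_e$. It serves its flows in the outcome sampled by its demand agent. Their total is at most $z_e$, and has mean at least $z_e/(1+\delta)$.

Types of $A\setminus A^\circ$ have value 1 in every original outcome. So the slots at a cloud, together with these types, satisfy (2b). Hence (1c) and (1e) hold. Duplicate replicas can be merged.

The replica of a candidate $e$ is at a cloud within $\Delta_1$ of $m_e$. Its requests are submitted within $\Delta_2+D$ of $m_e$. This gives the latency bound.

*Step 6: Enforcing demands and links.* The *reservation* of a demand agent at $n$ is the total flow from $n$ in its sampled outcome. Its mean is at most the corresponding flow under $w$. The requests drawn in Step 5 never exceed the reservations. Whenever we scale a reservation down, we scale the requests drawn from it by the same factor.

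If a rare agent of $l$ within distance $D$ of $n$ samples a nonzero outcome, cancel the reservations of all other agents of $l$ at $n$. Given its own value, a reservation is cancelled with probability at most $\delta$. By Definition 1 and (2a), the remaining reservations of $l$ at $n$ total at most $\lambda_{ln}$. Thus (1b) holds.

Now let link $n$ be oversubscribed, and let $Z_l$ be $\kappa_l$ times the remaining reservation of $l$ at $n$. The $Z_l$ are independent, lie in $[0,\gamma K_n]$, and have total mean at most $K_n$. Scale all reservations at $n$ by $\min\{1,K_n/\sum_lZ_l\}$. Service $l$ loses a fraction of at most

$$\gamma+\Big(\sum_{l'\ne l}Z_{l'}-K_n\Big)^+\Big/K_n.$$

This bound is independent of $Z_l$. The sum has variance at most $\gamma K_n^2$, so the bound has mean at most $\gamma+\sqrt\gamma\le2\sqrt\gamma$. Now (1d) holds, and adding the losses gives 3). □

### C. Decomposing the Network

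Lemma 3 is useful when the pools are few relative to the volume. The next lemma arranges this with a radius that does not depend on the size of the network.

**Lemma 4.** *Let $y\in Q_0$, let $A$ be a set of types with $y_e>0$, and let $V_A=\mathrm{vol}_y(A)$. In polynomial time, $A$ can be partitioned into the following sets.*

1) Sparse types. *Those within distance $2D$ of any cloud have $\sum y_e\le\delta$.*

2) Discarded types, *of volume at most $2\delta V_A$.*

3) Islands *$I_j$. Each is more than $2D$ from all other islands and all clusters. Each lies in the set $O_j$ of types of $A$ within distance $\rho$ of some cloud, and $\sum_j\mathrm{vol}_y(O_j)\le HV_A/\delta$.*

4) Clusters, *of diameter at most $4\rho$, with no cloud shared by two clusters. Their largest rates $z_e$ sum to at most $V_A/H$.*

*Proof.* Let $O(e,t)$ be the set of types of $A$ within distance $t$ of $e$. Call $e$ sparse if

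$$\sum\{y_{e'}:e'\in O(e,4D),\ z_{e'}\ge z_e\}\le\delta.$$

Property 1) follows by applying this to the sparse type of smallest rate within $2D$ of the cloud. Every other type has $\mathrm{vol}_y(O(e,4D))>\delta z_e$. Let $X$ initially be the set of these other types.

While some $e\in X$ has $\mathrm{vol}_y(O(e,\rho))\le Hz_e$, consider

$$\Phi(t)=\delta z_e+\mathrm{vol}_y(X\cap O(e,t)).$$

This function stays in $[\delta z_e,(\delta+H)z_e]$ for $t\le\rho$. By the choice of $J$, some $t\in\{8D,10D,\dots,\rho-2D\}$ has $\Phi(t+2D)\le(1+\delta)\Phi(t)$. Make $X\cap O(e,t)$ an island with center $e$. Discard the rest of $X\cap O(e,t+2D)$, and remove both sets from $X$.

The centers are more than $8D$ apart, so their sets $O(e,4D)$ are disjoint. Hence $\sum\delta z_e\le V_A$ over the centers, which gives 3) with $O_j=O(e,\rho)$. The discarded volume is at most $\delta(\sum\delta z_e+\sum_j\mathrm{vol}_y(I_j))\le2\delta V_A$.

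Every remaining $e\in X$ has $\mathrm{vol}_y(O(e,\rho))>Hz_e$. Repeatedly choose $e\in X$ of largest rate, and remove $X\cap O(e,2\rho)$ as a cluster. The sets $O(e,\rho)$ of the chosen types are disjoint, which gives 4). □

### D. Approximation Algorithm for Service Placement

**Algorithm 1: Placement by Local Exchange**

1. Compute $y^*$ by Lemma 1, and apply Lemma 4 to its support.
2. Lay out the clusters, applying Lemma 4 again to each service.
3. Choose a point $w^j\in Q_1$ and a layout for each island.
4. Round the union of the clusters, and each island, by Lemma 3.
5. Sample the sparse types, and remove what conflicts with them.
6. Discard candidates by Lemma 2 to meet the budget.

**Theorem 4.** *Let costs be location-independent, and let $0<\epsilon\le1/2$. In any metric, Algorithm 1 returns a solution of (1) with stretch*

$$s=O\big(\epsilon^{-1}\log(\epsilon^{-1}\log2\Lambda)\big)$$

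*and expected throughput at least $(1-\epsilon-2\sqrt\gamma)\mathrm{OPT}$. All constraints hold for every outcome of its random choices. Its running time is $\nu^{\mathrm{poly}(1/\epsilon,\,\log2\Lambda)}$.*

*Proof.* We specify and analyze lines 2–6. We may take $\beta\le1-8\delta$ in Lemma 3. Let $\alpha=\beta-4\delta$. If $\alpha\le0$, the guarantee is vacuous for our choice of $\delta$, so assume $\alpha>0$.

*Clusters (line 2).* For each service, apply Lemma 4 to all its types in the support of $y^*$. Let $A$ be the union of the clusters from line 1, with the types discarded by these applications removed. The newly discarded volume is at most $2\delta V$. We lay out $(y^*,A)$, restricting every set below to $A$.

On the server side, the outcome of a cloud comes from resolving the set of its types. The pools are the clusters from line 1, restricted to $A^\circ$. The pools and the agents each contribute at most $V/H$ to $\Gamma$.

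On the demand side, use the decomposition of each service:

- each sparse type is a rare agent;
- each island is an agent, whose outcome comes from resolving that service's types in the corresponding ball of radius $\rho$;
- each cluster is an agent with constant outcome.

Lemma 4 gives the requirements of Definition 1. Rare agents have grain 0. Over all services, the expected grains of the island agents sum to at most $HV/(\delta h)\le V/H$. Those of the constant agents sum to at most $V/H$.

Assign each demand agent to the line-1 cluster that contains its type of largest rate. The types of $A^\circ$ in the agents assigned to one cluster form a demand pool. These pools have diameter at most $12\rho$, and contribute at most $V/H$ to $\Gamma$.

Thus $\Gamma\le5V/H$. Lemma 3 gives expected throughput at least $\beta\,\mathrm{vol}_{y^*}(A)-5\delta V$, with latency at most $D+16\rho$.

*Islands (line 3).* For an island $I_j$ from line 1 and any $w\in Q_1$, lay out the types of $I_j$ in the support of $w$ as follows. Use one server agent per cloud, and resolve that cloud's types. Use one demand agent per service, and resolve that service's types in the ball defining $O_j$. On each side, use at most $q$ pools; here one pool suffices. Then

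$$\Gamma\le2q\,g_w(I_j)+2\,\mathrm{vol}_w(O_j)/h.\tag{5}$$

Resolve the ball defining $O_j$ at $y^*$, and call the possible points the *options* of island $j$. They lie in $Q_1$. They also agree with $y^*$ on its integral coordinates. Define the linear function

$$\psi_j(w)=\alpha\,\mathrm{vol}_w(I_j)-4q\delta H\,\mathrm{vol}_w(O_j)/h.$$

Choose a convex combination $w^j$ of options for each island, to maximize $\sum_j\psi_j(w^j)$ subject to

$$\sum_j\sum_{e\in I_j}c_ew^j_e\le\sum_j\sum_{e\in I_j}c_ey^*_e.$$

This linear program has one equation per island and one further constraint. So a basic optimal solution uses a single option in all islands but at most one. The choice $w^j=y^*$ is feasible. Hence, by Lemma 4 and the value of $h$,

$$\sum_j\psi_j(w^j)\ge\alpha\sum_j\mathrm{vol}_{y^*}(I_j)-4\delta V.\tag{6}$$

For a single option, (5) gives $\Gamma\le4q\,\mathrm{vol}_{w^j}(O_j)/h$. This is the error charged in $\psi_j$. In the exceptional island, $g_{w^j}(I_j)\le g_{y^*}(E)\le V/h$. Its additional loss is at most $2q\delta HV/h\le\delta V$.

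*Combining (line 4).* The islands and $A$ are pairwise more than $2D$ apart. By Lemma 3, their solutions use disjoint clouds and disjoint request origins. Their union therefore satisfies (1b)–(1e).

*Sparse types (line 5).* Independently of the above, draw Poisson candidates with mean $\theta y_e^*$ for the sparse types of line 1. Keep a candidate if no other such candidate is within distance $2D$. This has probability at least $1-\delta$.

Place a kept candidate at $m_e$, with flows $\phi^*_{en}/y_e^*$. It satisfies (1b)–(1e) on its own, by (2a), the definition of $E$, and $\gamma\le1$. Kept candidates share no cloud and no request origin. Their expected throughput is at least $\beta$ times the sparse volume.

From the solution of line 4, delete all replicas at clouds with a sparse candidate. Also delete all requests submitted within distance $D$ of such a cloud. Each flow is deleted with probability at most $2\delta$. The combined solution satisfies (1b)–(1e).

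*Budget (line 6).* Let $\hat y$ equal $w^j$ on $I_j$, equal $y^*$ on $A$ and the sparse types, and equal zero elsewhere. Its cost is at most $B$. Let $\hat y^\circ$ be its restriction to its fractional coordinates. These types have $z_e\le V/h$, and all candidates together form a Poisson sample with mean $\theta\hat y^\circ$.

If $\mathrm{vol}(\hat y^\circ)<V/(h\delta^4)$, discard every candidate. Otherwise apply Lemma 2 with $a_e=c_e$ and $f=\hat y^\circ/(1+\delta)$. Delete the replicas of discarded candidates. By part 2) of Lemma 3, the remaining replicas cost at most as much as $\hat y$, so (1g) holds. The expected loss is at most $2\delta\,\mathrm{vol}(\hat y)+\delta V$.

*Total.* The two proportional losses of $2\delta$ in lines 5 and 6 reduce $\beta$ to $\alpha$. The discarded types have volume at most $4\delta V$ under $y^*$. Using (6), the expected throughput is at least

$$\alpha(1-4\delta)V-11\delta V\ge(1-O(\delta)-2\sqrt\gamma)V.$$

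Since $V\ge(1-2\delta)\mathrm{OPT}$, the claimed throughput follows. The stretch is at most $1+16\rho/D=O(J)$, and $J=O(\delta^{-1}\log(H/\delta))$. □

**Corollary 1.** *If all clouds are within distance $D$ of one another, Theorem 4 holds with stretch 1. In particular, there is a randomized PTAS for maximizing the number of clients served by parallel disks, with arbitrary item sizes, storage capacities, and load capacities.*

*Proof.* Every pair of clouds is already eligible. For the second statement, take disks as clouds and items as services, with $\omega_l=c_l=1$ and nonbinding (1d) and (1g). Given the placement, assigning clients is a maximum flow problem with an integral optimum. □

### E. Complexity

The formulations of Lemma 1 have size $\nu^{O(h)}$, where $h=\mathrm{poly}(1/\epsilon)\log^4(2\Lambda)$. A heavy agent has at most $|E|$ portions, so all other steps are polynomial in that size. Random choices can be generated to exponentially small error, which does not affect feasibility.

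The algorithm is thus polynomial for fixed $\epsilon$ and $\Lambda$. It is quasi-polynomial for fixed $\epsilon$ and polynomially bounded $\Lambda$. The exponent is very large, and we do not propose the algorithm for deployment.

## V. Extension to Networks in the Plane

When latency is Euclidean distance, an arbitrarily small relaxation suffices, however densely the clouds are deployed.

**Theorem 5.** *Let the clouds be points in the Euclidean plane, and let costs be location-independent. Then the conclusions of Theorem 4 hold with stretch $1+\epsilon$.*

*Proof.* Set $q=9/\delta^4$ and $\rho=5D/\delta$, and define $H$, $h$, and $y^*$ accordingly. We replace the decomposition in line 1 by grid shifting.

Divide the plane into vertical strips of width $3D$. Discard the types in every $(1/\delta)$-th strip, choosing the offset that loses the least volume. Do the same horizontally. The discarded volume is at most $2\delta V$.

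The remaining types lie in square blocks of side less than $3D/\delta$, which are pairwise more than $2D$ apart. Make each nonempty block an island. There are no clusters and no sparse types.

Each island lies in the ball of radius $\rho$ around one of its clouds. A point belongs to at most 25 of these balls. Hence $\sum_j\mathrm{vol}_{y^*}(O_j)\le25V\le HV/\delta$, as required for (6).

Divide each block into at most $q$ square cells of side $\delta D$. Use the cells as pools on both sides. Inequality (5) and the rest of the proof of Theorem 4 apply unchanged. By Lemma 3, the latency is at most $D+2\sqrt2\,\delta D\le(1+\epsilon)D$. □

## VI. Conclusions and Future Work

We determined, up to a logarithmic factor, how much latency must be relaxed to make service placement nearly optimal under exact capacities. With location-independent costs, fixed $\Lambda$, and no oversubscribed links, the best polynomial-time loss at large stretch $s$ is between $\Omega(1/s)$ and $O((\log s)/s)$, unless NP = RP. Oversubscribed links add a loss of at most $2\sqrt\gamma$. In the plane, any fixed stretch above 1 permits an approximation scheme under the same conditions.

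It remains open whether the logarithmic gap can be closed and whether the dependence on $\Lambda$ can be removed. Our results also use one latency bound for all services and concern a single frame. Across frames, Theorem 3 rules out an approximation scheme when existing replicas are free and the budget is exact. A small relaxation of the budget is a natural next setting to study.
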